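\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}_p}

\title{Fast biases and the square-root law of early compression in ReLU nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the compression of uninformative input directions by a one-hidden layer ReLU network trained by gradient flow on the hinge loss, without regularization. Paccolat et al.\ predicted that, at the end of the first phase of training, the informative weights exceed the uninformative ones by a factor $\Lambda^\star\sim\sqrt p$, where $p$ is the number of examples. We ask whether this holds for every task. The answer is decided by the ratio $\kappa$ of the learning rate of the input weights to that of the biases. We work in fixed dimension, with balanced classes, Gaussian informative coordinates and independent standardized uninformative ones, in the limit of large width and vanishing initialization scale $\alpha$. If $\kappa<1$, then $\Lambda^\star\asymp\sqrt p$ for every task whose label is not pure noise. If $\kappa=1$ and all inputs are Gaussian, the exponents that occur fill exactly the interval $[1/6,1/2]$. If $\kappa>1$, then $\Lambda^\star$ stays bounded for some stripe tasks. For $\kappa<1$ and under a continuity condition on the task, we obtain the limit law of $\Lambda^\star/\sqrt p$, and we show that a polynomially small $\alpha$ already gives $\Lambda^\star\gtrsim\sqrt p$. For the Gaussian cylinder model the law is explicit, and it changes when $\log(1/\alpha)$ is of order $\sqrt p$.
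\end{abstract}

\section{Introduction and related works}

A classifier needs fewer examples when it ignores the input directions on which the label does not depend. Networks with a small initialization are observed to find these directions and to become insensitive to them. To turn this observation into a prediction, one needs to know how small the remaining sensitivity is for a training set of size $p$.

Paccolat, Petrini, Geiger, Tyloo and Wyart \cite{PPGTW} measure it by the \emph{amplification factor} $\Lambda$, the ratio of informative to uninformative first-layer weights. They identify a first phase of training, the \emph{compressing regime}, at the end of which this factor reaches $\Lambda^\star\sim\sqrt p$. Their learning curve exponents for feature learning rest on this law. They derive it for labels arranged in parallel stripes, under a stability condition which they check numerically. They also measure it for a cylindrical boundary, and expect it to hold in general.

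Their argument is one of linear response: sample noise of size $p^{-1/2}$ pushes a neuron out of the informative subspace, against a restoring force of order one. Symmetry makes this subspace invariant, but does not provide the restoring force. We ask what provides it, and whether it is present for every task. The answer lies in a detail of the parametrization. In \cite{PPGTW} the input weights are divided by $\sqrt d$ and the biases are not, so that the biases learn $d$ times faster.

\subsection{Our contribution}

We replace the factor $1/\sqrt d$ by $\sqrt\kappa$. Thus $\kappa=1/d$ in \cite{PPGTW}, while $\kappa=1$ corresponds to the common convention of appending a constant coordinate to standardized inputs. Throughout, the dimension is fixed and the classes are balanced. The informative coordinates are Gaussian, and the uninformative ones are standardized and independent of them and of the label. We measure $\Lambda^\star$ when the first training point is fitted.

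In Sections~\ref{sec:fast} and~\ref{sec:slow} the width is large and the initialization scale $\alpha$ is exponentially small, in the sense of Eq.~\eqref{eq:mf}. We prove that:
(i) for $\kappa<1$, $\Lambda^\star\asymp\sqrt p$ for every task. No smoothness or non-degeneracy is assumed, and the uninformative coordinates need not be Gaussian. For tasks that satisfy a continuity condition, called regular, we also obtain the limit law of $\Lambda^\star/\sqrt p$.
(ii) For $\kappa=1$ and Gaussian inputs, $p^{1/6}\lesssim\Lambda^\star\lesssim p^{1/2}$ for every task, and each exponent in this range is attained.
(iii) For $\kappa>1$, there is a task with finitely many stripes for which $\Lambda^\star\asymp1$.
For Gaussian inputs, the square-root law therefore holds for all tasks if and only if the biases learn strictly faster than the weights.

In Section~\ref{sec:short} we return to $\kappa<1$ and allow a polynomially small $\alpha$ and a width that diverges arbitrarily slowly. We prove that:
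(iv) regular tasks still satisfy $\Lambda^\star\gtrsim\sqrt p$, with a matching upper bound when the uninformative directions are more than twice as many as the informative ones.
(v) In the Gaussian cylinder model, $\Lambda^\star/\sqrt p$ has an explicit limit law, which depends on the limit of $\log(1/\alpha)/\sqrt p$.

We make no claim about later phases of training or about the test error.

\subsection{Related works}

Maennel, Bousquet and Gelly \cite{MBG} showed that small neurons align with finitely many directions determined by the data. Boursier and Flammarion made this alignment quantitative \cite{BF1}, and showed that for large samples these directions approach critical directions of a population landscape \cite{BF2}. For a general task, these results do not say whether the directions lie in the informative subspace, or at what distance from it.

General guarantees on uninformative weights have relied on weight decay and Gaussian inputs. Mousavi-Hosseini et al.\ \cite{MH} bound them by $O(\sqrt{d/p})$ after $p$ steps of online SGD, when the weight decay is large enough. Tsikouras et al.\ \cite{TPMT} use Stein's lemma to show that they vanish at second-order stationary points of a smooth population risk, for any positive weight decay, provided that the biases are trained. The idea that a bias can take over the role of uninformative weights is in that work. Here there is no penalty, the training set is finite, the bounds are two-sided, and the speed of the bias matters. Without a penalty, Hajjar and Chizat \cite{HC} reduce the infinite-width population dynamics to a lower dimension by symmetry. Recovery of the subspace by one gradient step is known under a non-degeneracy condition on the target \cite{DLS}.

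Several of our tools are standard. The monotonicity in Lemma~\ref{lem:race} is a known feature of homogeneous flows \cite{LL,KH}, and the selection of the fastest neurons in a wide network appears in \cite{CB}. Our analysis of near-maximizers follows the theory of M-estimators \cite{KP,VW}. A rate $p^{-1/6}$ caused by a quartic optimum is known for Fr\'echet means on spheres \cite{EH}.

\section{General considerations on data and dynamics}

\subsection{Data and tasks}

Write $x=(x_\parallel,x_\perp)\in\R^{d_\parallel}\times\R^{d_\perp}$, with $d_\parallel,d_\perp\ge1$ and $d=d_\parallel+d_\perp$. The vector $x_\parallel$ is standard Gaussian and the label is $y=\pm1$. The vector $x_\perp$ is independent of $(x_\parallel,y)$ and has mean zero and identity covariance. Its law is otherwise arbitrary unless we say that it is Gaussian. The training set consists of $p$ independent pairs $(x^\mu,y^\mu)$.

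A \emph{task} is a Borel function $m(x_\parallel)=\E[y\mid x_\parallel]$ that has mean zero and is not almost everywhere zero. A \emph{stripe task} has $d_\parallel=1$ and is equal to $+1$ or $-1$ on each interval of a partition of the line. We write $\rho$ for the standard normal density on $\R$.

\subsection{Learning algorithm and amplification factor}

Set $\xi=\sqrt\kappa\,x_\perp$ and $X=(\sqrt\kappa\,x_\parallel,\xi,1)$. A neuron has an output weight $\beta$ and an inner vector $\theta=(u,v,b)$, made of informative weights, uninformative weights and a bias. The network and the predictor are
\[
f(x)=\frac1h\sum_{n=1}^h\beta_n(\theta_n\cdot X)_+,\qquad F=\alpha(f-f_0),
\]
where $f_0$ is the initial network and $0<\alpha\le1$. All parameters start as independent standard normals and follow the gradient flow of the hinge loss of $F$. For $\kappa=1/d$ this is the model of \cite{PPGTW}, up to constant rescalings of time and of $\alpha$. The effective weights $\sqrt\kappa\,(u,v)$ have a learning rate $\kappa$ times that of $b$.

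Let $t^\star$ be the first time at which some margin $y^\mu F(x^\mu)$ equals $1$. (The simulations of \cite{PPGTW} stop later, when a tenth of the margins do.) Until $t^\star$ the loss is linear in $F$. In suitable time units, each neuron then obeys
\begin{equation}\label{eq:flow}
\dot\beta=\hat\Phi(\theta),\qquad \dot\theta=\beta\,\hat g(\theta),
\end{equation}
where
\[
\hat\Phi(\theta)=\frac1p\sum_\mu y^\mu(\theta\cdot X^\mu)_+,\qquad
\hat g(\theta)=\frac1p\sum_\mu y^\mu X^\mu\,\mathbf 1[\theta\cdot X^\mu>0].
\]
When $\theta\cdot X^\mu=0$, the indicator in $\hat g$ may take any value in $[0,1]$. Our results hold for every absolutely continuous solution. The amplification factor at $t^\star$ is
\[
\Lambda^\star=\left(\frac{d_\perp}{d_\parallel}\,\frac{\sum_n|u_n(t^\star)|^2}{\sum_n|v_n(t^\star)|^2}\right)^{1/2}.
\]

We let $p\to\infty$ with $\kappa$ and the data distribution fixed, while $h$ and $\alpha$ depend on $p$. We write $A\lesssim B$ if $A/B$ is bounded in probability, and $A\asymp B$ if also $B\lesssim A$. The \emph{mean-field scaling} is
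\begin{equation}\label{eq:mf}
h\ge p^{2d+2},\qquad \alpha\le e^{-p^2}.
\end{equation}
It is a quantitative way of sending $h\to\infty$ and $\alpha\to0$ before $p\to\infty$.

\subsection{The landscape and its fluctuations}

Let $\Phi(\theta)=\E[y(\theta\cdot X)_+]$ and $s=\operatorname{sign}\Phi$. Let $M$ and $\hat M$ be the maxima of $|\Phi|$ and $|\hat\Phi|$ on the unit sphere, and let $\M$ be the set of unit vectors where $|\Phi|=M$.

We have $M>0$. Otherwise, differentiating twice in $b$ at $v=0$ would show that the signed measure with Gaussian density times $m$ has zero projection on every line, and hence that $m=0$. Since $y$ is centered and independent of $x_\perp$, $\Phi$ vanishes at $u=0$, so $|\Phi|\le\sqrt\kappa\,|u|$. Near $\M$, therefore, $|u|$ is bounded below and $s$ is locally constant. On $\{u\ne0\}$ the function $\Phi$ is $C^1$.

\paragraph{Gaussian limit}
Define
\[
\Gamma_p(\theta)=\frac1{\sqrt p}\sum_\mu\Big(y^\mu X^\mu\mathbf 1[\theta\cdot X^\mu>0]-\E\big[yX\mathbf 1[\theta\cdot X>0]\big]\Big).
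\]
Indicators of half-spaces multiplied by a fixed square-integrable function form a Donsker class \cite[Sections 2.5--2.6]{VW}. Hence $\Gamma_p$ converges in law, in the uniform norm, to a centered Gaussian field $\Gamma$ with the same covariance. This field is bounded, and continuous on $\{u\neq0\}$. We write $Z(\theta)=\theta\cdot\Gamma(\theta)$, and $G(\theta)\in\R^{d_\perp}$ for the $v$-component of $\Gamma(\theta)$.

By the almost sure representation theorem \cite[Theorem 1.10.4]{VW}, we may couple the training sets so that $\Gamma_p\to\Gamma$ uniformly, almost surely. We draw the initial weights independently. Convergence in law and boundedness in probability can be checked along subsequences, so we also treat the other limits in probability below as almost sure. The proofs then run for a fixed realization. Constants $C$ and error terms may depend on $\Gamma$, while constants $c>0$ do not.

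\paragraph{Three estimates}
We have $\sqrt p\,(\hat\Phi-\Phi)\to Z$ uniformly on the sphere. Moreover $\sqrt p\,(\hat\Phi-\Phi)$ has increments equal to the line integrals of $\Gamma_p$ along segments. Therefore
\begin{equation}\label{eq:lip}
\hat\Phi-\Phi\ \text{ is $\delta$-Lipschitz},\qquad \delta=p^{-1/2}\sup|\Gamma_p|=O(p^{-1/2}).
\end{equation}
If $\theta_p$ and $\theta_p'$ both tend to a point $\theta$ with $u\ne0$, then
\begin{equation}\label{eq:exp}
(\hat\Phi-\Phi)(\theta_p')-(\hat\Phi-\Phi)(\theta_p)=p^{-1/2}(\theta_p'-\theta_p)\cdot\big(\Gamma(\theta)+o(1)\big).
\end{equation}
Because $x_\parallel$ is Gaussian, almost surely no hyperplane with $u\neq0$ contains more than $d$ training points. Finite variance gives $\max_\mu|X^\mu|=o(\sqrt p)$. So, whatever the convention at the kinks,
\begin{equation}\label{eq:grad}
\hat g=\nabla\Phi+p^{-1/2}\big(\Gamma+o(1)\big)\quad\text{uniformly on }\{u\ne0\}.
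\end{equation}

\subsection{Competition between neurons}

Give each neuron a mass $N=\beta^2+|\theta|^2$, a direction $\bar\theta=\theta/|\theta|$ and a growth rate $r=2\beta\hat\Phi(\theta)/N$. Call it \emph{$\eta$-fast} if $r(t^\star/2)\ge\hat M-4\eta$.

\begin{lemma}\label{lem:race}
(a) Along \eqref{eq:flow}, $\beta^2-|\theta|^2$ is constant, $\dot N=2rN$, and $r$ is nondecreasing with $|r|\le\hat M$.

(b) If $h\to\infty$, then $t^\star=(1+o(1))\log(1/\alpha)/(2M)+O(\log p)$.

(c) Let $\eta\le M/25$ and $h\eta^{d+1}\to\infty$. For large $p$, the neurons that are not $\eta$-fast carry at most a fraction $C\eta^{-d-1}e^{-2\eta t^\star}$ of the total mass at $t^\star$. Throughout $[t^\star/2,t^\star]$, an $\eta$-fast neuron satisfies
\[
|\hat\Phi(\bar\theta)|\ge\hat M-4\eta,\qquad s\beta/|\theta|\in[1/2,2],\qquad |u|^2\ge cN.
\]
\end{lemma}

\begin{proof}
(a) The first two claims follow from $\theta\cdot\hat g=\hat\Phi$. The chain rule holds for almost every $t$, because $\dot\theta\cdot X^\mu=0$ almost everywhere on $\{t:\theta\cdot X^\mu=0\}$. For $E=\beta\hat\Phi(\theta)$, it gives
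\[
\dot E=\dot\beta^2+|\dot\theta|^2\ge(\beta\dot\beta+\theta\cdot\dot\theta)^2/N=4E^2/N.
\]
As $\dot N=4E$, the ratio $r=2E/N$ is nondecreasing. Finally $r=(2\beta|\theta|/N)\hat\Phi(\bar\theta)$, and the first factor lies in $[-1,1]$.

(c) Call a neuron a seed if $r(0)\ge\hat M-\eta$. On the unit sphere of $\R^{d+2}$, $r$ has maximum $\hat M$ and a bounded Lipschitz constant. Each neuron is thus a seed with probability at least $c\eta^{d+1}$, independently of its initial mass. By Chebyshev's inequality, with probability tending to one the seeds hold a fraction at least $c\eta^{d+1}$ of the initial mass. By $t^\star$, the mass of a seed is multiplied by at least $e^{(2\hat M-2\eta)t^\star}$. The mass of a neuron that is not fast is multiplied by at most $e^{(2\hat M-4\eta)t^\star}$. This proves the first claim.

For a fast neuron, $r\ge\hat M-4\eta\ge4\hat M/5$ on $[t^\star/2,t^\star]$. The factorization of $r$ gives the first two properties, and $|\Phi|\le\sqrt\kappa|u|$ gives the third.

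(b) Each margin is at most $C\alpha\sqrt p\,e^{2\hat Mt}$, which bounds $t^\star$ from below. The mean margin is $\frac\alpha h\sum_n(E_n(t)-E_n(0))$, a sum of nonnegative terms. For each small fixed $\eta$, the seeds contribute at least $c_\eta\alpha(e^{2(\hat M-\eta)t}-1)$ to it. This bounds $t^\star$ from above.
\end{proof}

In the mean-field scaling, $t^\star\ge cp^2$. Take $\eta=p^{-3/2}$ and define the set of near-maximizers
\[
\Sp=\{\theta:\ |\theta|=1,\ |\hat\Phi(\theta)|\ge\hat M-4p^{-3/2}\}.
\]
Weighting the fast neurons by $|u_n|^2$, Lemma~\ref{lem:race} gives
\begin{equation}\label{eq:avg}
\frac1{\Lambda^{\star2}}=\frac{d_\parallel}{d_\perp}\times\Big(\text{a weighted average of }\frac{|v|^2}{|u|^2}\text{ over }\Sp\Big)+O(e^{-c\sqrt p}).
\end{equation}
By \eqref{eq:lip}, all limit points of $\Sp$ lie in $\M$. It remains to find the size of $v$ on $\Sp$.

\section{Fast biases: the square-root law}\label{sec:fast}

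\subsection{Amplification effect}

For $u\ne0$, the function $b\mapsto\Phi(u,0,b)$ has a Lipschitz derivative. Its second derivative is, almost everywhere,
\[
H(u,b)=\frac{\rho(\zeta)}{\sqrt\kappa\,|u|}\;\E\Big[m(x_\parallel)\ \Big|\ \frac{u}{|u|}\cdot x_\parallel=\zeta\Big],\qquad \zeta=-\frac{b}{\sqrt\kappa\,|u|}.
\]
The conditional expectation is a Gaussian integral over the kink hyperplane of the neuron. We call a task \emph{regular} if $H$ is continuous at each point of $\M$. By dominated convergence, this holds when $m$ is continuous at almost every point of the kink hyperplane of each maximizer.

For a regular task and $\theta\in\M$, define the stiffness $J$, the activity $P$ and the amplitude $a$ by
\[
J(\theta)=M-\kappa sH(u,b),\qquad P(\theta)=\mathbb P(\theta\cdot X>0),\qquad a(\theta)=\frac{|u|\,J(\theta)}{\sqrt{\kappa\, d_\parallel P(\theta)}}.
\]

\begin{theorem}\label{thm:fast}
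Let $\kappa<1$ and assume the mean-field scaling \eqref{eq:mf}. For every task,
\[
\Lambda^\star\asymp\sqrt p .
\]
If the task is regular, then $J\ge(1-\kappa)M$ on $\M$, and
\begin{equation}\label{eq:law}
\frac{\Lambda^\star}{\sqrt p}\ \longrightarrow\ a(\theta^\star)\sqrt{\frac{d_\perp}{\chi^2_{d_\perp}}}\qquad\text{in law}.
\end{equation}
Here $\theta^\star$ is the almost surely unique maximizer of $sZ$ on $\M$, and $\chi^2_{d_\perp}$ is an independent chi-square variable with $d_\perp$ degrees of freedom.
\end{theorem}

\subsection{Trading uninformative weights for a bias}

To a neuron, the term $v\cdot\xi$ is a random bias. It has mean square $\kappa|v|^2$, yet it uses up $|v|^2$ of the squared norm. When $\kappa<1$, a true bias does the same work with a smaller norm, and so gives a larger growth rate. To make this precise, associate with $\theta=(u,v,b)$ the random vector
\[
\theta_\xi=(u,\,0,\,b+v\cdot\xi),
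\]
where $\xi$ is independent of the training set. Independence of $x_\perp$ and $(x_\parallel,y)$ gives
\begin{equation}\label{eq:mix}
\Phi(\theta)=\E_\xi\,\Phi(\theta_\xi).
\end{equation}

\begin{lemma}\label{lem:trade}
If $\kappa<1$, then $|v|=O(p^{-1/2})$ on $\Sp$. If $\kappa=1$ and $x_\perp$ is Gaussian, then $|v|=O(p^{-1/6})$ on $\Sp$. In both cases $v=0$ on $\M$.
\end{lemma}

\begin{proof}
For a unit vector $\theta$,
\[
\E_\xi|\theta_\xi|^2=1-(1-\kappa)|v|^2,\qquad \E_\xi|\theta_\xi-\theta|^2=(1+\kappa)|v|^2\le2|v|^2.
\]
By \eqref{eq:mix} and \eqref{eq:lip}, $|\hat\Phi(\theta)-\E_\xi\hat\Phi(\theta_\xi)|\le\sqrt2\,\delta|v|$. By homogeneity, $|\hat\Phi(\theta_\xi)|\le\hat M|\theta_\xi|$. Hence, on $\Sp$,
\begin{equation}\label{eq:trade}
\hat M\,\big(1-\E_\xi|\theta_\xi|\big)\le\sqrt2\,\delta|v|+4p^{-3/2}.
\end{equation}
The same argument applied to $\Phi$ gives $1-\E_\xi|\theta_\xi|\le0$ on $\M$.

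If $\kappa<1$, Jensen's inequality gives $1-\E_\xi|\theta_\xi|\ge(1-\kappa)|v|^2/2$, and the claims follow.

If $\kappa=1$ and $x_\perp$ is Gaussian, write $v\cdot\xi=|v|z$ with $z$ standard normal. Then $\E_\xi|\theta_\xi|^2=1$ and $|\theta_\xi|\le1+|z|$, so
\[
1-\E_\xi|\theta_\xi|=\tfrac12\E_\xi\big(|\theta_\xi|-1\big)^2\ge\frac12\,\E\,\frac{\big(2b|v|z+|v|^2(z^2-1)\big)^2}{(2+|z|)^2}\ge c|v|^4 .
\]
The last step holds because the cross term is odd in $z$. The claims again follow.
\end{proof}

Inequality \eqref{eq:trade} involves no expansion around a maximizer. This is why the geometry of $\M$ and the smoothness of the task play no role.

\subsection{Residual uninformative weights}

We next show that the sample noise does push the neurons out of the informative subspace. The force is $p^{-1/2}G$, and $G$ may have zeros on $\M$, so we must check that the selected neurons avoid them.

Differentiating \eqref{eq:mix} and using $\E\xi=0$ gives, for $u\neq0$,
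\begin{equation}\label{eq:A}
\nabla_v\Phi(\theta)=A(\theta)\,v,\qquad A(\theta)=\E_\xi\Big[\xi\xi^{\top}\int_0^1H(u,b+\lambda\, v\cdot\xi)\,d\lambda\Big].
\end{equation}
Since $|H|\le C/|u|$, the matrix $A$ is bounded near $\M$. If the task is regular and $v=0$ on $\M$, dominated convergence gives $A\to\kappa H\,I$ at each point of $\M$.

\begin{lemma}\label{lem:residual}
Suppose that $v=0$ on $\M$. Almost surely, $sZ$ has a unique maximizer $\theta^\star$ on $\M$, the sets $\Sp$ converge to $\theta^\star$, and
\[
\liminf_{p\to\infty}\ \min_{\Sp}\sqrt p\,|v|>0.
\]
Given $\theta^\star$, the vector $G(\theta^\star)$ has law $\mathcal N(0,\kappa P(\theta^\star)I)$. If moreover $\kappa<1$ and the task is regular, then $J\ge(1-\kappa)M$ on $\M$, and $\sqrt p\,v\to sG(\theta^\star)/J(\theta^\star)$ uniformly on $\Sp$.
\end{lemma}

\begin{proof}
\emph{Selection.} We use \cite[Lemma 2.6]{KP}: a continuous Gaussian process on a compact metric space, whose increments between distinct points have nonzero variance, almost surely has a unique maximizer. Let $\theta\ne\theta'$ be points of $\M$ with signs $s,s'$. As $s\Phi(\theta)=s'\Phi(\theta')$,
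\[
\operatorname{Var}\big(sZ(\theta)-s'Z(\theta')\big)=\E\big(s(\theta\cdot X)_+-s'(\theta'\cdot X)_+\big)^2>0.
\]
So $\theta^\star$ is unique. Near $\M$ we have $\sqrt p\,(|\hat\Phi|-M)\le sZ+o(1)$, with equality on $\M$. Every limit point of $\Sp$ therefore maximizes $sZ$ on $\M$, and equals $\theta^\star$.

\emph{Independence.} On $\{v=0\}$ the fields $G$ and $Z$ are uncorrelated, because $\xi$ is centered and independent of $(x_\parallel,y)$. They are jointly Gaussian, hence independent. There $G(\theta)$ has covariance $\kappa P(\theta)I$. This gives the conditional law, and shows that $G(\theta^\star)\ne0$ almost surely.

\emph{Response.} Let $\theta_p=(u_p,v_p,b_p)\in\Sp$, and suppose that $\sqrt p\,v_p\to w$ along a subsequence. For $w'\in\R^{d_\perp}$, put $\theta_p'=(u_p,w'/\sqrt p,b_p)$. We have $s\hat\Phi(\theta'_p)\le\hat M|\theta'_p|$ and $s\hat\Phi(\theta_p)\ge\hat M-o(1/p)$. Subtract, multiply by $p$ and use \eqref{eq:exp}:
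\begin{equation}\label{eq:compare}
s(w'-w)\cdot G(\theta^\star)+p\,s\big(\Phi(\theta_p')-\Phi(\theta_p)\big)\le\frac M2\big(|w'|^2-|w|^2\big)+o(1).
\end{equation}
If $w=0$, then \eqref{eq:A} bounds the second term below by $-C|w'|^2-o(1)$. Thus $sw'\cdot G(\theta^\star)\le C|w'|^2$ for all $w'$, which contradicts $G(\theta^\star)\ne0$. This proves the lower bound on $|v|$.

Now let $\kappa<1$ and let the task be regular. At a point of $\M$, the function $b'\mapsto M|(u,b')|-s\Phi(u,0,b')$ is nonnegative and vanishes at $b'=b$. Its second derivative there is nonnegative, so $sH\le M|u|^2\le M$. Hence $J\ge(1-\kappa)M$. By \eqref{eq:A}, the second term of \eqref{eq:compare} tends to $\frac12\kappa sH(|w'|^2-|w|^2)$. So $w$ maximizes $sw'\cdot G(\theta^\star)-\frac12J(\theta^\star)|w'|^2$, and equals $sG(\theta^\star)/J(\theta^\star)$. Since $\sqrt p\,v_p$ is bounded by Lemma~\ref{lem:trade}, it converges to this value.
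\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By Lemmas~\ref{lem:trade} and~\ref{lem:residual}, $\sqrt p\,|v|$ is almost surely bounded above and away from zero on $\Sp$ for large $p$. Equation \eqref{eq:avg} then gives $\Lambda^\star\asymp\sqrt p$. For a regular task it gives
\[
\frac{p}{\Lambda^{\star2}}\to\frac{d_\parallel}{d_\perp}\,\frac{|G|^2}{J^2|u|^2}\quad\text{evaluated at }\theta^\star.
\]
The conditional law of $G(\theta^\star)$ turns this into \eqref{eq:law}.
\end{proof}

\section{Slow biases: anomalous exponents}\label{sec:slow}

The guaranteed stiffness $(1-\kappa)M$ disappears at $\kappa=1$. We now show that the square-root law disappears with it.

\begin{theorem}\label{thm:slow}
Assume the mean-field scaling \eqref{eq:mf}.

(a) Let $\kappa=1$ and let $x_\perp$ be Gaussian. Every task satisfies $p^{1/6}\lesssim\Lambda^\star\lesssim p^{1/2}$. For each $\gamma\in[1/6,1/2]$ there is a task with $d_\parallel=1$ and $\Lambda^\star\asymp p^\gamma$. It can be chosen continuous, or as a stripe task whose interfaces accumulate at one point.

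(b) Let $\kappa>1$. There is a task with finitely many stripes for which $\Lambda^\star\asymp1$.
\end{theorem}

The bounds for every task follow from Lemmas~\ref{lem:trade} and~\ref{lem:residual} and Eq.~\eqref{eq:avg}. The rest of this section constructs the examples.

\paragraph{A family of tasks}
Let $d_\parallel=1$. The \emph{profile} of a task is $\psi(z)=\E[y\,(x_1+z)_+]$. Fix $k\in[2,4]$ and a compactly supported $C^2$ function $\nu:\R\to[0,1]$, with $\nu(z)=1-|z|^k$ near $0$ and $\nu(z)<1$ for $z\ne0$. Set
\begin{equation}\label{eq:profile}
\psi(z)=\varepsilon\,\nu(z)\sqrt{1+\kappa z^2},
\end{equation}
and $m(x_1)=\psi''(-x_1)/\rho(x_1)$. For small $\varepsilon>0$ this is a continuous task. Integration by parts shows that its profile is $\psi$ and that $\E[yx_1]=0$. Thus $\Phi(-\theta)=\Phi(\theta)$, and for $u>0$, Eq.~\eqref{eq:mix} reads
\begin{equation}\label{eq:example}
\Phi(\theta)=\varepsilon\sqrt\kappa\;\E_\xi\Big[|\theta_\xi|\;\nu\Big(\frac{T}{\sqrt\kappa\,u}\Big)\Big],\qquad T=b+v\cdot\xi .
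\end{equation}

Appendix~\ref{app:stripes} replaces $m$ by a stripe task, still with $\E[yx_1]=0$. For any $\varepsilon'>0$, the profile changes by at most $\varepsilon'$ if finitely many stripes are used, and by at most $\varepsilon'\min(z^6,1)$ if they may accumulate at $0$. We then redefine $\nu$ through \eqref{eq:profile}, so that \eqref{eq:example} remains true. In the accumulating case with $\varepsilon'$ small, as for the continuous task,
\begin{equation}\label{eq:nu}
1-|\nu(z)|\ge c\min(|z|^k,1),\qquad 1-\nu(z)\sim|z|^k\quad(z\to0).
\end{equation}

\paragraph{The critical case $\kappa=1$}
By \eqref{eq:example} and \eqref{eq:nu}, $M=\varepsilon$ and $\M=\{(\pm1,0,0)\}$. Near either point, parametrize the sphere by $q=(v,b)$. Since $|\theta_\xi|^2=1+T^2-\E T^2$, dominated convergence gives
\[
\Phi=M-Q(q)+o(|q|^k),\qquad Q(q)=\varepsilon\,\E|T|^k+\mathbf 1[k=4]\,\frac\varepsilon8\operatorname{Var}(T^2).
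\]
The function $Q$ is $C^1$, homogeneous of degree $k$, positive for $q\ne0$, and even in $v$.

By Lemma~\ref{lem:residual}, $\Sp$ converges to one point $\theta^\star$ of $\M$. Let $\ell$ be the $(v,b)$-component of $\Gamma(\theta^\star)$. By \eqref{eq:exp}, for unit vectors $\theta$ tending to $\theta^\star$,
\[
\hat\Phi(\theta)-\hat\Phi(\theta^\star)=p^{-1/2}\ell\cdot q-Q(q)+o\big(|q|^k+p^{-1/2}|q|\big).
\]
Put $\gamma=1/(2k-2)$. At $|q|=p^{-\gamma}$ both leading terms have order $p^{-k\gamma}\ge p^{-1}$, which is much larger than the tolerance $4p^{-3/2}$ in $\Sp$. Hence $p^\gamma q$ is bounded on $\Sp$, and each of its limit points maximizes $\ell\cdot q-Q(q)$.

At $v=0$, the gradient of this function in $v$ is $G(\theta^\star)\ne0$. So no maximizer has $v=0$, and $p^\gamma|v|$ stays away from zero on $\Sp$. Equation \eqref{eq:avg} gives $\Lambda^\star\asymp p^\gamma$. As $k$ runs over $[2,4]$, $\gamma$ runs over $[1/6,1/2]$. This proves (a).

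\paragraph{The case $\kappa>1$}
Take the continuous task with $k=4$. On the unit vectors with $v=0$, the maximum of $|\Phi|$ is $\varepsilon\sqrt\kappa$. For unit vectors with $b=0$ and $v\to0$, Eq.~\eqref{eq:example} and dominated convergence give
\[
\Phi(\theta)=\varepsilon\sqrt\kappa\,\Big(1+\frac{\kappa-1}2|v|^2+o(|v|^2)\Big).
\]
Only the second moment of $\xi$ is needed, because $|\theta_\xi|(1-\nu)\le CT^2$. So $M$ is strictly larger than the maximum over $\{v=0\}$. This strict inequality survives a uniformly small change of $\psi$, and thus holds for a task with finitely many stripes. For that task, $|u|$ and $|v|$ are both bounded below on $\M$, and \eqref{eq:avg} gives $\Lambda^\star\asymp1$. This proves (b). \qed

\section{Short times, stripe and cylinder models}\label{sec:short}

\subsection{Logarithmic times suffice for regular tasks}

The scaling \eqref{eq:mf} gives the network enough time to resolve an arbitrary landscape. For regular tasks a time of order $\log p$ is enough, as anticipated for stripes in \cite{PPGTW}.

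\begin{theorem}\label{thm:short}
Let $\kappa<1$ and let the task be regular. There is a constant $C_0$ such that, if $h\to\infty$ and $\alpha\le p^{-C_0}$, then $\Lambda^\star\gtrsim\sqrt p$. If in addition $\M$ is finite or $d_\perp>2d_\parallel$, then $\Lambda^\star\asymp\sqrt p$. If $\M$ is a single point, the limit law \eqref{eq:law} holds.
\end{theorem}

\begin{proof}
The direction of a neuron obeys
\begin{equation}\label{eq:dir}
\dot{\bar\theta}=\frac{\beta}{|\theta|}\big(\hat g(\bar\theta)-\hat\Phi(\bar\theta)\,\bar\theta\big).
\end{equation}
By \eqref{eq:grad} and \eqref{eq:A}, the rescaled weight $w=\sqrt p\,v/|\theta|$ therefore satisfies
\begin{equation}\label{eq:w}
\dot w=\frac{\beta}{|\theta|}\Big[\big(A(\bar\theta)-\hat\Phi(\bar\theta)I\big)w+G(\bar\theta)+o(1)\Big].
\end{equation}

\emph{Lower bound.} At each point of $\M$, the matrix $s(\Phi I-A)$ tends to $JI\succeq(1-\kappa)MI$. By compactness, there is $\eta_0\in(0,M/25]$ such that this matrix is at least $\frac12(1-\kappa)MI$ at all unit vectors with $|\Phi|\ge M-5\eta_0$. An $\eta_0$-fast neuron thus satisfies $\frac{d}{dt}|w|\le-c|w|+C$ on $[t^\star/2,t^\star]$, starting from $|w|\le\sqrt p$.

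Choose $C_0$ large. By Lemma~\ref{lem:race}, $|w|\le C$ on $[3t^\star/4,t^\star]$ for these neurons, and the other neurons carry a fraction $o(1/p)$ of the mass. Hence $\Lambda^\star\gtrsim\sqrt p$.

\emph{Relaxation.} Consider a sequence of $\eta_0$-fast neurons whose directions converge to a point $\theta^\circ\in\M$, uniformly on $[t^\star-L,t^\star]$ for every $L$. On such an interval, \eqref{eq:w} becomes
\[
\dot w=\frac{|\beta|}{|\theta|}\big[-J(\theta^\circ)w+sG(\theta^\circ)+o(1)\big].
\]
Letting $p\to\infty$ and then $L\to\infty$, we obtain
\begin{equation}\label{eq:relax}
w(t^\star)\to sG(\theta^\circ)/J(\theta^\circ).
\end{equation}

Let $\eta_p\to0$ so slowly that the $\eta_p$-fast neurons carry a fraction $1-o(1)$ of the mass. On $[t^\star/2,t^\star]$ their directions are within $o(1)$ of $\M$. Their speed \eqref{eq:dir} is $o(1)$, because the tangential gradient of $\Phi$ is continuous and vanishes on $\M$. So \eqref{eq:relax} applies along any sequence of them whose final directions converge. The remaining $\eta_0$-fast neurons have bounded $w$ and a vanishing share of the mass. It follows that $p/\Lambda^{\star2}$ is, up to $o(1)$, a weighted average of $d_\parallel|G|^2/(d_\perp J^2|u|^2)$ over $\M$. If $\M$ is a single point, this is \eqref{eq:law}.

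\emph{Upper bound.} It suffices to show that $G$ almost surely has no zero on $\M$. This is clear if $\M$ is finite. Suppose that $d_\perp>2d_\parallel$, and pick $\lambda<1/2$ with $\lambda d_\perp>d_\parallel$. On $\M$, the variance of $G(\theta)-G(\theta')$ is $O(|\theta-\theta'|)$, so $G$ is H\"older of every order below $1/2$. The set $\M$ lies in a sphere of dimension $d_\parallel$, and has an $\epsilon$-net with $O(\epsilon^{-d_\parallel})$ points. A zero of $G$ would force $|G|\le\epsilon^\lambda$ at some point of the net, for all small $\epsilon$. Since $P$ is bounded below on $\M$, this event has probability $O(\epsilon^{\lambda d_\perp-d_\parallel})\to0$.
\end{proof}

\subsection{Stripe model}

Let $\kappa<1$ and consider a stripe task with finitely many interfaces $z_1<z_2<\cdots$. Points of $\M$ correspond to zeros, in a compact set, of functions of the form $\psi(z)\pm(M/\sqrt\kappa)\sqrt{1+\kappa z^2}$, where $\psi$ is the profile of the task or of its mirror image. On each stripe $\psi''=\pm\rho$, so these functions extend to nonzero analytic functions on $\R$. Hence $\M$ is finite.

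The task is regular unless a maximizer has its kink on an interface $z_j$. In that case $sH$ tends to $\rho(z_j)/(\sqrt\kappa|u|)$ on one side, and the second-order condition on that side bounds this limit by $M$. On the other hand, $M|u|=|\partial_u\Phi|\le\sqrt\kappa\,\E|x_1|=2\sqrt\kappa\,\rho(0)$. So the task is regular whenever
\[
2\kappa<e^{-z_j^2/2}\quad\text{for all }j.
\]
The single stripe of \cite{PPGTW} has $e^{-z_j^2/2}>0.49$ at both interfaces, so Theorem~\ref{thm:short} covers it in every dimension $d\ge5$.

For a regular stripe task, integrate $\partial_u\Phi$ by parts. The boundary term at the kink cancels the term $\kappa sH$ in $J$, which leaves
\[
a(\theta)=\frac{2}{\sqrt{P(\theta)}}\,\Big|\sum_{j}(-1)^j\rho(z_j)\Big|,
\]
where the sum runs over the interfaces at which the neuron is active.

\subsection{Cylinder model}

Let $\kappa<1$, $d_\parallel=2$ and $y=\operatorname{sign}(|x_\parallel|-R)$ with $R=\sqrt{2\log2}$, and let $x_\perp$ be Gaussian.

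\paragraph{A circle of maximizers}
The profile $\psi(z)=\E[y(x_1+z)_+]$ is even and vanishes at infinity, and $\psi'(0)=\psi'(\infty)=0$. On $(0,\infty)$, $\psi''$ is first negative and then positive. So $\psi$ is positive and strictly decreasing in $|z|$. It follows that $\Phi\ge0$ and that $\M$ is the circle $u=e_\varphi=(\cos\varphi,\sin\varphi)$, $v=0$, $b=0$. The task is regular.

Set $m_0=1-2\,\mathbb P(|x_2|<R)<0$. On the circle, $\kappa H=\sqrt\kappa\,\rho(0)m_0$. Polar coordinates give
\[
M=\frac{\sqrt\kappa}{\pi}\,\E\big[y|x_\parallel|\big]=\sqrt\kappa\,\Big(\frac R\pi+\rho(0)m_0\Big),\qquad\text{so that}\qquad J=\frac{\sqrt\kappa\,R}{\pi}.
\]
As $P=1/2$, Theorem~\ref{thm:fast} gives, in the mean-field scaling,
\begin{equation}\label{eq:cyl}
\frac{\Lambda^\star}{\sqrt p}\longrightarrow\frac{\sqrt{2\log 2}}{\pi}\sqrt{\frac{d_\perp}{\chi^2_{d_\perp}}}\qquad\text{in law}.
\end{equation}

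\paragraph{A second timescale}
In \eqref{eq:cyl} one point of the circle holds all the mass. Growth rates along the circle differ only by $O(p^{-1/2})$, so this selection begins at times of order $\sqrt p$. At the same timescale, the neurons drift along the circle.

View $Z$ and $B=G/\sqrt\kappa$ as functions of $\varphi$. They are independent centered Gaussian processes. The process $Z$ is $C^1$ and has covariance $\kappa\,\E[(e_\varphi\cdot x_\parallel)_+(e_{\varphi'}\cdot x_\parallel)_+]-M^2$. The $d_\perp$ coordinates of $B$ are independent, with covariance $(\pi-|\varphi-\varphi'|)/(2\pi)$ for $|\varphi-\varphi'|\le\pi$.

\begin{theorem}\label{thm:cyl}
In the Gaussian cylinder model with $\kappa<1$, let $h\to\infty$, $\alpha\le p^{-C_0}$ and $\log(1/\alpha)/(2M\sqrt p)\to\tau\in[0,\infty)$. Almost surely, the equation $d\varphi_\sigma/d\sigma=Z'(\varphi_\sigma)$ has a unique forward solution for almost every $\varphi_0$. Moreover $p/\Lambda^{\star2}$ converges in law to $\pi^2Y_\tau/(d_\perp\log2)$, where
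\[
Y_\tau=\frac{\int_0^{2\pi}|B(\varphi_\tau)|^2\exp\big(2\int_0^\tau Z(\varphi_\sigma)\,d\sigma\big)\,d\varphi_0}{\int_0^{2\pi}\exp\big(2\int_0^\tau Z(\varphi_\sigma)\,d\sigma\big)\,d\varphi_0}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:cyl}. A polynomially small $\alpha$ corresponds to $\tau=0$, where $Y_0$ is the mean of $|B|^2$ over the circle. The covariance of each coordinate of $B$ has the eigenvalue $1/4$ once, and the eigenvalue $(\pi j)^{-2}$ twice for each odd $j\ge1$. The product formula for $\cosh$ then gives
\[
\E\,e^{-\lambda Y_0}=\Big(\sqrt{1+\lambda/2}\;\cosh\sqrt{\lambda/2}\Big)^{-d_\perp},\qquad\lambda\ge0.
\]
The law \eqref{eq:cyl} corresponds instead to $Y=\chi^2_{d_\perp}/2$, whose transform is $(1+\lambda)^{-d_\perp/2}$. The two regimes thus share the exponent $1/2$ but have different laws.

\section{Conclusion}

We have shown that, at the end of the compressing regime and in the mean-field scaling, the square-root law of \cite{PPGTW} holds for every balanced task when the biases learn faster than the weights. The restoring force comes from the competition between neurons: a neuron that uses input noise as a bias grows more slowly than one that uses its true bias. At equal learning rates and for Gaussian inputs, the guaranteed advantage is only of fourth order, and the exponent can fall to $1/6$. With slower biases, the compression can stay bounded.

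Two questions remain open. The first is whether compression persists for every task after $t^\star$. The neurons then interact, and their growth rates need no longer be monotone. The second is how the required width and initialization scale depend on $d$, since our argument relies on a few neurons that start close to a maximizer.

\begin{thebibliography}{99}
\bibitem{PPGTW} J.~Paccolat, L.~Petrini, M.~Geiger, K.~Tyloo, M.~Wyart. Geometric compression of invariant manifolds in neural nets. arXiv:2007.11471, 2020.
\bibitem{MBG} H.~Maennel, O.~Bousquet, S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem{BF1} E.~Boursier, N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
\bibitem{BF2} E.~Boursier, N.~Flammarion. Simplicity bias and optimization threshold in two-layer ReLU networks. arXiv:2410.02348, 2024.
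\bibitem{MH} A.~Mousavi-Hosseini, S.~Park, M.~Girotti, I.~Mitliagkas, M.~A.~Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. arXiv:2209.14863, 2022.
\bibitem{TPMT} N.~Tsikouras, Y.~Pantis, I.~Mitliagkas, C.~Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382, 2025.
\bibitem{HC} K.~Hajjar, L.~Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.
\bibitem{DLS} A.~Damian, J.~D.~Lee, M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem{LL} K.~Lyu, J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem{KH} A.~Kumar, J.~Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. TMLR, 2024.
\bibitem{CB} L.~Chizat, F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
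\bibitem{KP} J.~Kim, D.~Pollard. Cube root asymptotics. \emph{Annals of Statistics} 18, 1990.
\bibitem{VW} A.~W.~van der Vaart, J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{EH} B.~Eltzner, S.~F.~Huckemann. A smeary central limit theorem for manifolds with application to high-dimensional spheres. \emph{Annals of Statistics} 47, 2019.
\end{thebibliography}

\appendix

\section{From noisy labels to stripes}\label{app:stripes}

Let $m$ be a task with $d_\parallel=1$, and partition the line into intervals. In each interval $I$, consider the subintervals of Gaussian mass $\int_I\frac{1+m}2\rho$. The first moment $\int_I\frac{1+m}2x\rho$ lies between the first moments of the leftmost and of the rightmost of them. By continuity, one of these subintervals matches it. Put $y=+1$ on that subinterval and $y=-1$ on the rest of $I$. Then
\[
\int_I(y-m)\rho=\int_I(y-m)\,x\rho=0 .
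\]
In particular $\E y$ and $\E[yx_1]$ are unchanged.

The profile at $z$ changes by $\int(y-m)(x+z)_+\rho(x)\,dx$. The function $(x+z)_+$ is affine on every interval except the one containing $-z$, so only that interval contributes. If it is bounded, the contribution is at most $|I|^2$ in absolute value. If it is $[L,\infty)$ with $L>0$, the contribution is at most $2\int_L^\infty x\rho=2\rho(L)$. The same bound holds for $(-\infty,-L]$, after subtracting the affine function $x+z$.

A fine finite partition with $L$ large thus changes the profile by at most $\varepsilon'$. Refine it further, with intervals accumulating only at $0$, so that each bounded interval satisfies $|I|^2\le\varepsilon'\inf_{x\in I}\min(x^6,1)$. The change is then at most $\varepsilon'\min(z^6,1)$.

\section{Cylinder model dynamics}\label{app:cyl}

We prove Theorem~\ref{thm:cyl}. By Lemma~\ref{lem:race}(b), $t^\star/\sqrt p\to\tau$. Since $r\le M+\delta$, every neuron satisfies
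\begin{equation}\label{eq:dom}
N(t)e^{-2Mt}\le C\,N(t')e^{-2Mt'}\qquad\text{for }0\le t'\le t\le(\tau+1)\sqrt p .
\end{equation}

\paragraph{The limiting flow}
The derivative $Z'$ is the component of $\Gamma$ tangent to the circle. It is continuous and has variance $\kappa/2$. Fix an angle $\varphi_1$. We can write $Z'(\varphi)$ as a deterministic coefficient times $Z'(\varphi_1)$, plus a process independent of $Z'(\varphi_1)$. On a short arc around $\varphi_1$ the coefficient is positive. The maximum and the minimum of $Z'$ on this arc are then strictly increasing in $Z'(\varphi_1)$, so neither has an atom at $0$. Using countably many arcs, we see that almost surely $0$ is not a local extreme value of $Z'$.

For almost every $\varphi_0$ we have $Z'(\varphi_0)\ne0$, say $Z'(\varphi_0)>0$. The solution is unique until it reaches the next zero of $Z'$. It cannot go back from this zero. Nor can it go past it, since $Z'$ takes negative values arbitrarily close on its right. This proves uniqueness.

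\paragraph{Bounded times}
Neurons with $\beta(0)<-|\theta(0)|$ keep $\beta<0$. As $\Phi\ge0$, they have $r\le\delta$, and their contribution is negligible. We give them the weight $W=0$.

For almost every other initial condition, consider the population flow, that is, \eqref{eq:flow} with $\Phi$ and $\nabla\Phi$. It stays away from $\theta=0$. Indeed, either $|\theta|^2-\beta^2$ is a positive constant, or $\beta>0$ and $|\theta|$ is nondecreasing. For Gaussian inputs, $\nabla\Phi$ is locally Lipschitz on $\{\theta\ne0\}$, so this flow is unique. By rotation invariance it preserves $\{u=0\}$, and off that set it preserves the angle $\varphi_0$ of $u$. By \eqref{eq:grad} and Gr\"onwall's lemma, all solutions of \eqref{eq:flow} converge to it on bounded time intervals.

Along the population flow, $Ne^{-2Mt}$ is nonincreasing. Call its limit $W$. Then $W\le N(0)$, and by rotation invariance $W$ is independent of the uniform angle $\varphi_0$.

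\paragraph{Motion near the circle}
Suppose that $r(t_0)\ge M-\eta_1$ at some fixed time $t_0$, where $\eta_1$ is a small constant. From then on the direction stays close to the circle and $\beta/|\theta|\in[1/2,2]$. Near the circle we have $A\prec0$ and $b\,\partial_b\Phi\le0$, because $H<0$ and $\Phi$ is even in $b$. Let $q$ be the $(v,b)$-component of $\bar\theta$. Equation \eqref{eq:dir} and the conservation of $\beta^2-|\theta|^2$ give
\[
|q|=O\big(e^{-c(t-t_0)}+p^{-1/2}\big),\qquad \beta/|\theta|=1+O\big(e^{-c(t-t_0)}\big).
\]
Since $\Phi(\bar\theta)=M-O(|q|^2)$, the growth rate is
\begin{equation}\label{eq:rate}
r=M+p^{-1/2}\big(Z(\varphi)+o(1)\big)+O\big(e^{-c(t-t_0)}\big),
\end{equation}
where $\varphi$ is the angle of $u$. The same estimate without the sampling terms shows that $W>0$ on an open set of initial conditions.

The population gradient has no angular component. So \eqref{eq:grad} gives $\sqrt p\,\dot\varphi=Z'(\varphi)+\epsilon$, where $\epsilon$ is bounded and tends to $0$ as $p$ and $t-t_0$ grow. By the Arzel\`a--Ascoli theorem and uniqueness of the limiting flow, the angle at time $\sigma\sqrt p$ converges to $\varphi_\sigma$, uniformly for bounded $\sigma$.

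\paragraph{Summing over neurons}
Let $t_p\to\infty$ be any sequence with $t_p/\sqrt p\to\tau$. We claim that, for almost every initial condition and for all solutions,
\begin{equation}\label{eq:mass}
N(t_p)e^{-2Mt_p}\to W\exp\Big(2\int_0^\tau Z(\varphi_\sigma)\,d\sigma\Big).
\end{equation}
If $W=0$, this follows from \eqref{eq:dom} with $t'$ fixed and large. If $W>0$, the population growth rate tends to $M$, so the previous paragraph applies for some $t_0$. Integrate \eqref{eq:rate} from a fixed $t'>t_0$ to $t_p$, let $p\to\infty$, and then let $t'\to\infty$. This gives \eqref{eq:mass}.

Neurons with $W>0$ are $\eta_0$-fast for large $p$. At $t^\star$ they satisfy $|u|^2/N\to1/2$ and $|\theta|^2/N\to1/2$, and \eqref{eq:relax} gives $w\to G(\varphi_\tau)/J$. From the proof of Theorem~\ref{thm:short}, $w$ is bounded outside a fraction $o(1/p)$ of the mass.

Given the training sets, the initial conditions are independent, and \eqref{eq:dom} dominates each rescaled mass by $CN(0)$. The limits above hold for all solutions and do not depend on the exact value of $t^\star$. We may therefore apply dominated convergence and the law of large numbers to both sums that define $\Lambda^\star$. The factor $\E W>0$ cancels, and
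\[
\frac p{\Lambda^{\star2}}\to\frac{2}{d_\perp}\,\frac{\kappa}{J^2}\,Y_\tau=\frac{\pi^2}{d_\perp\log2}\,Y_\tau
\]
in probability under our coupling, hence in law. \qed

\end{document}
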